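# Common Change Points under Sample-Specific Waves: $d$ Sequences Are Worth $d^{1/(m+1)}$

Claude

*Autonomous unpublished manuscript*

**Abstract:** Weak common change points are usually found by pooling many sequences, each of which may carry wave-like local trends. We determine the gain from pooling when each of $d$ sequences of length $n$ contains, besides waves at shared frequencies, $m$ sinusoids with unknown frequencies of its own. Amplitudes are arbitrary and frequencies need not be separated. We assume Gaussian noise of known level $\sigma$, fixed numbers of sinusoids, $n$ and $d$ larger than a constant, and change points a fixed fraction of $n$ apart. Every sequence jumps by at least $\kappa$, in either direction. The minimax detection threshold is $\kappa\asymp\sigma n^{-1/2}d^{-1/(4m+4)}$, whether or not the shared frequencies are known. If they are known, and $\sqrt n\kappa/\sigma$ is above the threshold but at most a negative power of $d$, the minimax localization error is of order $\sigma^4/(\kappa^4nd^{1/(m+1)})$, up to rounding. These are the wave-free rates with $d$ replaced by $d^{1/(m+1)}$.

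**Key words and phrases:** Common change points, Copy number variation, Minimax rate, Moment matching, Padé approximant, Unknown frequencies.

## 1. Introduction

Change points shared by many sequences arise in genetics, econometrics and signal processing. In DNA copy number studies, the platform fixes the number $n$ of probes, while the number $d$ of samples keeps growing. Evidence is therefore pooled across samples (Zhang et al., 2010; Bleakley and Vert, 2011). In the piecewise-constant model, the smallest detectable jump then decreases like $d^{-1/4}$.

However, copy number data also contain wave patterns, which are easily mistaken for jumps (Marioni et al., 2007; Diskin et al., 2008). Jia, Zhang and Tang (to appear) modeled the waves by Fourier series with known frequencies and sample-specific coefficients. They asked for testing and estimation methods suited to fixed $n$ and large $d$. Their simulations also use sinusoids that lie outside the fitted basis. This raises the question of how much pooling helps when the frequencies are unknown and may differ between samples. A weak wave belonging to one sample cannot be estimated from the others, and many weak waves can jointly imitate a common jump.

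We answer this question for a fixed number $m$ of sample-specific sinusoids, Gaussian noise of known level, and change points a fixed fraction of $n$ apart. Write $a=\sqrt n\kappa/\sigma$ and $d_*=d^{1/(m+1)}$. Our contributions are as follows.

(i) We construct a procedure that detects all common change points when $a^4d_*$ is large, and prove that no test can do so when it is small. Unknown frequencies shared by all samples do not affect this rate.

(ii) When the shared frequencies are known and $a\le d^{-\epsilon}$, we show that the minimax localization error above the threshold is of order $n/(a^4d_*)$, up to rounding.

(iii) For any fixed, sufficiently large $n$ and known shared frequencies, it follows that exact recovery has threshold $\kappa\asymp\sigma d^{-1/(4m+4)}$ as $d\to\infty$. The case $m=0$ covers the model of Jia, Zhang and Tang.

Section 2 reviews related work. Section 3 presents the methods and theorems, and Section 4 discusses their limits. All proofs are in the Supplementary Material at the end.

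## 2. Review of existing works

The usual model for array-based data is

$$y_{i,j}=\beta_{i,0}+\sum_{k=1}^K\beta_{i,k}\mathrm I(j>\tau_k)+f_i(j)+\varepsilon_{i,j},\qquad i\le d,\ j\le n,\tag{2.1}$$

with $f_i=0$. Bai (2010) and Bleakley and Vert (2011) studied consistency as $d$ grows. For a change point away from the boundary that affects all sequences, the detection boundary is $a^4d\asymp1$ (Enikeeva and Harchaoui, 2019; Liu et al., 2021). The corresponding localization index $nd\kappa^4/\sigma^4$ appears in the preprint [25]. Jia, Zhang and Tang let $f_i$ range over a known trigonometric space, which they remove by projection before applying a group Lasso.

The related work on unknown trends concerns a single sequence. Pein and Shah (2021) treat jumps under a smooth disturbance. Juditsky and Nemirovski (2015) detect oscillations when the nuisance frequencies are known, and Ostrovskii (2024) denoises signals with arbitrary unknown frequencies. Wu and Zhou (2020) and Bianco and Cappello (2026) locate changes in the oscillations themselves. None of these papers gives the dependence on $d$ in (2.1).

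Several of our tools are borrowed. The low rank of filtered sinusoids underlies Prony's method, and the cloning of Gaussian data appears in Nemirovski (2000). Averaging low-rank approximations with squared determinants as weights is due to Deshpande et al. (2006) and Zamarashkin and Osinsky (2018). Lower bounds by moment matching go back to Lepski et al. (1999); see Kotekal and Gao (2024) for a location parameter under sparse contamination. Exponents that depend on a number of components also occur in finite mixtures (Heinrich and Kahn, 2018). Our lower bound must match joint moments under an exact sparsity constraint. We achieve this by turning Hermite's (1873) integral for the Padé approximants of $e^z$ into a pair of priors.

## 3. Proposed methods

We study (2.1) under the following conditions.

**(C1)** The errors are independent $N(0,\sigma^2)$, and $\sigma$ is known.

**(C2)** The number $K\ge0$ is unknown. With $\tau_0=0$ and $\tau_{K+1}=n$, we have $\tau_{k+1}-\tau_k\ge\gamma n$ for a known $\gamma\in(0,1/4]$. Moreover, $|\beta_{i,k}|\ge\kappa$ for all $i$ and $1\le k\le K$.

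**(C3)** For known integers $q,m\ge0$,
$$f_i(j)=\sum_{l=1}^qA_{i,l}\cos(\vartheta_lj+\phi_{i,l})+\sum_{l=1}^mA'_{i,l}\cos(\omega_{i,l}j+\psi_{i,l}).$$
The amplitudes, phases and frequencies are arbitrary real numbers. We call the $\vartheta_l$ shared frequencies.

Put $s=m+1$, so that $d_*=d^{1/s}$. Positive constants $c,C$ depend only on $m,q,\gamma$ and on the parameters $\alpha,\eta,\epsilon$ below. We write $\lambda_1(X)\ge\lambda_2(X)\ge\cdots$ for singular values, and $\|X\|$ and $\|X\|_F$ for the operator and Frobenius norms.

### 3.1 Detection of common change points

We first transform each sequence into a matrix in which every sinusoid has rank at most one. Let $P=2h+1$ and $u_k(j)=(2/P)^{1/2}\cos(2\pi kj/P)$ for $|j|\le h$. Let $M_0$ be the constant in (S.1), and put
$$\tilde\sigma=(2s+1)^{1/2}\sigma,\qquad \rho_k=\frac{P\sin(\pi k/P)}{\pi(k\vee M_0)}\le1 .$$
For an integer center $g$ and $M_0\le M\le h$, define

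$$Z_g(\mathbf y)_{k,l}=\frac{\rho_k}{\tilde\sigma\sqrt{3P}}\sum_{|j|\le h}u_k(j)\,y_{l+j},\qquad1\le k\le M,\quad|l-g|\le P+h.\tag{3.1}$$

This matrix uses only the window $|j-g|<2P$. The shared waves are removed by a projection $\Pi^*$ of rank $M-q$, applied on the left. If the window has no change point, the remaining mean has rank at most $m$, so all its minors of order $s$ vanish.

To estimate squared minors without bias, draw independent $N(0,\mathbf I_n)$ vectors $\boldsymbol\zeta_{i,0},\dots,\boldsymbol\zeta_{i,2s}$ with average $\bar{\boldsymbol\zeta}_i$. The vectors $\mathbf y_i^{(b)}=\mathbf y_i+\tilde\sigma(\boldsymbol\zeta_{i,b}-\bar{\boldsymbol\zeta}_i)$ are independent, with the mean of $\mathbf y_i$ and covariance $\tilde\sigma^2\mathbf I_n$. For ordered $s$-tuples $I$ of rows and $J$ of columns, let

$$\Lambda_{I,J}(X_1,\dots,X_s)=\det\big[(X_b)_{I_b,J_{b'}}\big]_{b,b'=1}^s,$$
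$$F(X_1,\dots,X_{2s})=\sum_{I,J}\Lambda_{I,J}(X_1,\dots,X_s)\,\Lambda_{I,J}(X_{s+1},\dots,X_{2s}).$$

Both are linear in each argument. Strong waves inflate the variance of $F$, so we introduce the weights $w_x(X)=\prod_{l\le s}\{1+x^2\lambda_l^2(X)\}^{-1}$. For an orthogonal projection $\Pi$ of rank $M-q$, set $X_i^{(b)}=\Pi Z_g(\mathbf y_i^{(b)})$ and

$$U_g(\Pi)=\frac1d\sum_{i=1}^dw_1(X_i^{(0)})\,F(X_i^{(1)},\dots,X_i^{(2s)}).\tag{3.2}$$

Given an accuracy $\eta$, let $P$ be the largest odd integer below $n\min(\gamma/8,\eta/2)$, and let $M=M_0$. Call a multiple $g$ of $P$ in $[2P,n-2P]$ significant if $\min_\Pi U_g(\Pi)>C_0d^{-1/2}$. If the shared frequencies are known, use $\Pi^*$ and omit the minimum. Let $\hat\tau_1<\dots<\hat\tau_{\hat K}$ be a maximal set of significant centers whose mutual distances exceed $4P$.

**Theorem 1.** *Suppose that (C1)–(C3) hold, and fix $\alpha,\eta\in(0,1)$. There are constants $c,C,C_0$ such that the following hold for all $n,d\ge C$.*

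*(a) If $a^4d_*\ge C$, then with probability at least $1-\alpha$ we have $\hat K=K$ and $\max_k|\hat\tau_k-\tau_k|\le\eta n$. The shared frequencies need not be known.*

*(b) If $a^4d_*\le c$, then for every test of $K=0$ against $K=1$, the maximal type I and type II error probabilities sum to at least $1/2$. This holds even if $\tau_1=\lfloor n/2\rfloor$ is known and there are no shared waves.*

The exponent has a simple interpretation. The statistic has degree $2m+2$, so it compares a signal $a^{2m+2}$ with noise $d^{-1/2}$. Part (b) shows that no other procedure does better. With one sample-specific frequency, halving the detectable jump requires $2^8$ times as many sequences, rather than $2^4$. In contrast, the waves in Simulation 3 of Jia, Zhang and Tang have $q=2$ and $m=0$, and so permit the classical rate.

### 3.2 Estimation of the locations

Suppose now that the shared frequencies are known. We refine each $\hat\tau_k$ by deciding on which side of it lie the points of successively finer grids. Let $P$ be the largest odd integer not exceeding $\gamma n/3$. At level $\ell\ge0$, take $M=M_\ell=\lfloor P/(40\cdot2^\ell)\rfloor$, $\Pi=\Pi^*$, a point $t\in\frac12+2^\ell\mathbb Z$, and $g=t-\frac12$. Define matrices of the same size as (3.1) by

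$$(G_1)_{k,l}=\sqrt{\tfrac2{3P}}\,\sin\frac{2\pi k(l-t-\frac12)}P\,\mathrm I(k\le M_0),\qquad(G_2)_{k,l}=\sqrt{\tfrac2{3P}}\,\cos\frac{2\pi k(l-t-\frac12)}P .$$

The first contrast measures the jump, and the second measures the jump times the sign of $t-\tau$. To protect both against the waves, we apply them to bordered minors. For ordered $m$-tuples $S,T$, let $B_{S,T}(X_1,\dots,X_s)$ be the matrix with entries $\Lambda_{(S,k),(T,l)}(X_1,\dots,X_s)$. Put

$$F_t(X_1,\dots,X_{2s})=\sum_{S,T}\langle G_1,B_{S,T}(X_1,\dots,X_s)\rangle\,\langle G_2,B_{S,T}(X_{s+1},\dots,X_{2s})\rangle,$$
$$V_{t,\ell}=\sum_{i=1}^dw_a(X_i^{(0)})\,F_t(X_i^{(1)},\dots,X_i^{(2s)}).\tag{3.3}$$

We set $V_{t,\ell}=0$ if its window leaves the data.

Let $\ell_0$ be the largest level with $M_\ell\ge2M_0$. Let $\ell_1$ be the smallest level with $M_\ell\le c_0a^4d_*$, where $c_0\le1$ is a small constant. Start from $\tilde\tau=\hat\tau_k$, computed with $\eta n\le2^{\ell_0}$. For $\ell=\ell_0,\ell_0-1,\dots,\ell_1$, replace $\tilde\tau$ by the smallest $t\in\frac12+2^\ell\mathbb Z$ with $|t-\tilde\tau|\le6\cdot2^\ell$ and $V_{t,\ell}>0$, if there is one. Finally, report $\check\tau_k=\tilde\tau-\frac12$. For fixed $m$ and $q$, the procedure takes polynomial time, since $F$ and $F_t$ expand into a bounded number of products of traces.

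**Theorem 2.** *Suppose that (C1)–(C3) hold, the shared frequencies are known, and $a\le d^{-\epsilon}$ for a fixed $\epsilon>0$. Fix $\alpha\in(0,1)$ and put*
$$r=\frac n{a^4d_*}=\frac{\sigma^4}{\kappa^4\,n\,d^{1/(m+1)}} .$$
*There are constants $c,C,c_0$ such that the following hold for all $n,d\ge C$.*

*(a) If $a^4d_*\ge C$, then with probability at least $1-\alpha$ we have $\hat K=K$ and $\max_k|\check\tau_k-\tau_k|\le Cr$.*

*(b) For every estimator of $\tau_1$, there is a configuration with $K=1$ under which its error is at least $\lfloor c(r\wedge n)\rfloor/2$ with probability at least $1/4$.*

The condition $a\le d^{-\epsilon}$ restricts only the lower bound $\kappa$. The actual jumps may be arbitrarily large and unequal.

**Corollary 1.** *Suppose that (C1)–(C3) hold, the shared frequencies are known, $n,d\ge C$, and $n\le d_*^{1-\epsilon}$. If $\kappa\ge C\sigma(nd_*)^{-1/4}$, the set of change points can be recovered exactly with probability at least $1-\alpha$. If $\kappa\le c\sigma(nd_*)^{-1/4}$, every estimator fails with probability at least $1/4$ for some configuration.*

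## 4. Discussion

In the regimes considered, both minimax rates follow from the wave-free rates on replacing $d$ by $d^{1/(m+1)}$. For detection, the loss is caused by heterogeneity: unknown shared frequencies affect only the constants, whereas each sample-specific frequency changes the exponent.

Several questions remain. Our constants are large, their dependence on $m$ and $q$ is not optimized, and we have not studied numerical performance. With unknown shared frequencies, the minimum over $\Pi$ is a nonconvex problem of fixed dimension, and Theorem 2 does not apply. The lower bounds use jumps of both signs, so a known common sign may allow faster rates. We also do not treat unknown $\sigma$, short segments, or the localization rate when $a$ is of constant order.

## Supplementary Material

Throughout, we take
$$M_0=10^6(m+2)^2(2m+2q+1).\tag{S.1}$$
We write $X_\perp$ for $X$ minus the first $m$ terms of its singular value decomposition. We write $e_j(X)$ for the $j$th elementary symmetric function of the $\lambda_l^2(X)$. By the Cauchy–Binet formula, the squared minors of order $j$, taken over ordered tuples, sum to $(j!)^2e_j(X)$. In particular,
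$$F(X,\dots,X)=(s!)^2e_s(X).$$

### S1. Auxiliary lemmas

**Lemma 1.** *The linear map $Z=Z_g$ has the following properties.*

*(a) It annihilates constants. It maps a sinusoid to a matrix of rank at most one, whose columns are multiples of a vector depending only on the frequency.*

*(b) If $|\tau-g|\le P$, it maps $\beta\,\mathrm I(j>\tau)$ to the matrix $D$ with rows $A\mathbf v_k/(k\vee M_0)$. Here $A=\beta\sqrt P/(2\sqrt3\pi\tilde\sigma)$, and the vectors*
$$v_k(l)=(2/P)^{1/2}\sin\{2\pi k(l-\tau-\tfrac12)/P\}\,\mathrm I(|l-\tau|\le h)$$
*are orthonormal. Thus $\lambda_{M_0}(D)=|A|/M_0$ and $\|D\|_F\le|A|(2/M_0)^{1/2}$.*

*(c) Let $N=\Pi Z(\tilde\sigma\mathbf e)$, with $\mathbf e\sim N(0,\mathbf I_n)$ and $\Pi$ any orthogonal projection. Then $\mathrm ENN^T\preceq\mathbf I$, $\mathrm EN^TN\preceq\mathbf I$, and $\mathrm E\langle N,W\rangle^2\le\|W\|_F^2$ for fixed $W$. Also $\mathrm E\|N\|^{2p}\le2(2p)^pM$ for integers $p\ge1$.*

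*Proof.* The filters are orthonormal and even, and each sums to zero. Evenness gives
$$\sum_ju_k(j)\cos\{\omega(l+j)+\phi\}=\Big\{\sum_ju_k(j)\cos\omega j\Big\}\cos(\omega l+\phi),$$
which proves (a). For (b), the Dirichlet sum formula shows that $\sum_{j>\tau-l}u_k(j)=v_k(l)/\{2\sin(\pi k/P)\}$.

For (c), it suffices to take $\Pi=\mathbf I$. Each of the $3P$ columns has covariance $\mathrm{diag}(\rho_k^2)/(3P)$, so $\mathrm ENN^T\preceq\mathbf I$. For a unit vector $\mathbf x$, Bessel's inequality gives
$$\mathrm E\|N\mathbf x\|^2\le(3P)^{-1}\sum_{|j|\le h}\mathrm E\Big(\sum_lx_le_{l+j}\Big)^2\le1 .$$
It also gives $\|Z(\tilde\sigma\mathbf e)\|_F\le\|\mathbf e\|$. The adjoint map is therefore a contraction, which bounds $\mathrm E\langle N,W\rangle^2$.

Finally, the matrix Khintchine inequality states that $\mathrm E\,\mathrm{tr}\,Y^{2p}\le(2p-1)^p\,\mathrm{tr}(\mathrm EY^2)^p$ for a centered Gaussian symmetric matrix $Y$ (see Tropp, 2018). Apply it to the symmetric dilation of $N$, for which $\mathrm EY^2\preceq\mathbf I$ and $\mathrm{tr}\,\mathrm EY^2\le2M$. ∎

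By (a), there is a projection $\Pi^*$ of rank $M-q$, determined by the shared frequencies, that annihilates the images of all shared waves.

**Lemma 2.** *Let $X$ be a fixed matrix with singular values $\lambda_l$ and $\|X_\perp\|_F\le C\lambda_s$. Let $N_0,\dots,N_{2s}$ be independent copies of $N$, and put $H=\prod_{l\le s}(1+\lambda_l^2)$. Then*

$$|F(X+N_1,\dots,X+N_{2s})|\le CH\big(1+\max_b\|N_b\|_F\big)^{2s},\tag{S.2}$$
$$\mathrm EF_t(X+N_1,\dots,X+N_{2s})^2\le CM^sH^2,\tag{S.3}$$
$$\xi^{-1}w_x(X)\le w_x(X+N_0)\le\xi\,w_x(X),\qquad\xi=(2+2x^2\|N_0\|^2)^s.\tag{S.4}$$

*Proof.* Inequality (S.4) follows from Weyl's inequality and the bound $1+u^2\le2(1+v^2)\{1+(u-v)^2\}$.

For the other two bounds, write each argument as $\sum_{l\le m}\lambda_lE_l+X_\perp+N_b$, where the $E_l$ have rank one and unit norm. Expand by multilinearity. If one $E_l$ occurs twice in the same $\Lambda$, the determinant has two proportional rows and vanishes. Since $\|X_\perp\|_F\le C\lambda_s$, each surviving term is a scalar of size at most $CH$ times a value of $F$ or $F_t$. In that value, each argument is either a noise matrix or a fixed matrix of Frobenius norm at most one.

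Next expand the two determinants over permutations. In each resulting term, every summation index belongs to exactly two matrices. The term is therefore a product of traces, each involving at least two matrices, alternately transposed. Bounding each trace by the product of the Frobenius norms gives (S.2).

For (S.3), different traces involve independent noise matrices, so their second moments multiply. The nonzero rows of $G_1$ are orthonormal, as are the rows of $G_2$. Hence both have operator norm one, $\|G_1\|_F^2=M_0$ and $\|G_2\|_F^2=M$.

Every trace contains at least one argument $Y$ of $F_t$. Write it as $\langle Y,W\rangle$, where $W$ is the product of the other factors. By Lemma 1(c), its second moment is at most $\mathrm E\|W\|_F^2$. The same lemma shows that multiplying by any further factor, on either side, does not increase the mean squared Frobenius norm. Building $W$ outward from one of its factors gives $\mathrm E\|W\|_F^2\le M$. Starting from $G_1$ gives the bound $M_0$ for the trace that contains $G_1$. There are $2s+2$ matrices in all, so there are at most $s$ other traces. This proves (S.3). ∎

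**Lemma 3.** *In the setting of Section 3.2, let $\tau$ be a change point, $\ell\le\ell_0$, and $2^{\ell-1}\le|t-\tau|\le10\cdot2^\ell$. Let $X=\Pi^*Z_g(\mathrm E\mathbf y_i)$ have singular values $\lambda_l$. Then $\lambda_s\ge ca$, $\|X_\perp\|_F\le C\lambda_s$, and*
$$\mathrm{sign}(t-\tau)\,F_t(X,\dots,X)\ge c\prod_{l\le s}\lambda_l^2 .$$

*Proof.* We have $|\tau-g|\le P$, and the window contains no other change point. Hence $X=\Pi^*D+R$ with $\mathrm{rank}\,R\le m$. Interlacing and the Eckart–Young theorem give
$$|A|/M_0\le\lambda_s\le\|X_\perp\|_F\le\|D\|_F\le|A|(2/M_0)^{1/2}.\tag{S.5}$$
Since $P\ge cn$, we have $|A|\ge ca$. This proves the first two claims.

With $x=2\pi(t-\tau)/P$, summation over one period gives
$$\langle G_1,D\rangle=\frac A{\sqrt3}\sum_{k\le M_0}\frac{\cos kx}{M_0},\qquad\langle G_2,D\rangle=\frac A{\sqrt3}\sum_{k\le M}\frac{\sin kx}{k\vee M_0}.$$
Here $\pi/80\le M|x|\le\pi/2$ and $M\ge2M_0$. Using $\sin u\ge2u/\pi$ on $[0,\pi/2]$, we see that both inner products have modulus at least $|A|/160$. Their product has the sign of $t-\tau$.

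Let $\Delta_{S,T}=\det X_{S,T}$ and $B_{S,T}=B_{S,T}(X,\dots,X)$. The formula for a bordered determinant gives
$$B_{S,T}=\Delta_{S,T}X-X_{\cdot,T}\,\mathrm{adj}(X_{S,T})\,X_{S,\cdot}.$$
Thus $B_{S,T}-\Delta_{S,T}D$ has rank at most $2m+q$. Every set of $s$ indices has its largest element above $m$, so $e_s(X)\le e_m(X)\|X_\perp\|_F^2$. Regarding $\Delta=(\Delta_{S,T})$ as a vector, we obtain
$$\sum_{S,T}\|B_{S,T}\|_F^2=(s!)^2e_s(X)\le s^2\|D\|_F^2\|\Delta\|^2 .$$

Now let $Q_j=(\langle G_j,B_{S,T}\rangle)_{S,T}$ for $j=1,2$. Since $|\langle G_j,E\rangle|\le(\mathrm{rank}\,E)^{1/2}\|E\|_F$ for any $E$, we have
$$\|Q_j-\langle G_j,D\rangle\Delta\|\le(2m+q)^{1/2}(m+2)\|D\|_F\|\Delta\|\le\tfrac14|\langle G_j,D\rangle|\,\|\Delta\|,$$
where the last step uses (S.1). Therefore $F_t(X,\dots,X)=\langle Q_1,Q_2\rangle$ has the sign of $t-\tau$, and its modulus is at least $cA^2\|\Delta\|^2$. Finally, $\|\Delta\|^2\ge\prod_{l\le m}\lambda_l^2$, and $A^2\ge\lambda_s^2$ by (S.5). ∎

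### S2. Proof of Theorem 1(a)

Here $M=M_0$, so every matrix with $M$ rows satisfies the hypothesis of Lemma 2. Note that $Hw_1(X)=1$. By (S.2) and (S.4), the $i$th summand of (3.2) is bounded, uniformly in $\Pi$, by
$$b_i=C\big(1+\max_b\|N_{i,b}\|_F\big)^{4s},$$
where the $N_{i,b}$ are the noise matrices before projection. These are Gaussian with $\mathrm E\|N_{i,b}\|_F^2\le M_0$, so $\mathrm Eb_i^2\le C$.

Each summand is one fixed semialgebraic function of $\Pi$ and of the $M_0\times M_0$ matrices $Z_g(\mathbf y_i^{(b)})Z_g(\mathbf y_i^{(b')})^T$. The functions indexed by $\Pi$ therefore form a VC-subgraph class whose dimension depends only on $m$ and $q$ (Stengle and Yukich, 1989). For such a class and independent observations, symmetrization and the entropy integral bound the expected supremum of the centered sum by $C(\sum_i\mathrm Eb_i^2)^{1/2}$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1; the argument does not need identical distributions).

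There are at most $C$ centers. By Markov's inequality, for a suitable $C_0$ we have, with probability at least $1-\alpha$,
$$\max_g\sup_\Pi|U_g(\Pi)-\mathrm EU_g(\Pi)|\le C_0d^{-1/2}.\tag{S.6}$$

Put $X=\Pi Z_g(\mathrm E\mathbf y_i)$. By independence and multilinearity, the $i$th summand has mean $\mathrm Ew_1(X+N_0)\,(s!)^2e_s(X)$. If no change point lies within $2P$ of $g$, this mean vanishes for $\Pi=\Pi^*$. Such a center is not significant on the event (S.6).

Next let $g$ be a center nearest to a change point. For every $\Pi$, the matrix $X-D$ has rank at most $m+2q$. Hence $\lambda_s(X)\ge|A|/M_0\ge ca$. By (S.4) and Jensen's inequality, the mean of the summand is at least
$$c\prod_{l\le s}\frac{\lambda_l^2}{1+\lambda_l^2}\ge c(a\wedge1)^{2s}.$$
This exceeds $2C_0d^{-1/2}$ when $a^4d_*$ and $d$ are large, so $g$ is significant.

Thus each change point has a significant center within $2P$, and each significant center is within $2P$ of a change point. Change points are more than $8P$ apart, so the maximal set contains exactly one center for each. Since $2P\le\eta n$, the proof is complete. ∎

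### S3. Proof of Theorem 2(a)

By the definition of $\ell_0$, we have $2^{\ell_0}>P/(160M_0)$ and $M_{\ell_0}<4M_0$. Hence $\eta$ can be taken constant, and $\ell_1\le\ell_0$ when $a^4d_*$ is large. By Theorem 1(a), the initial step succeeds with probability at least $1-\alpha/2$.

Fix $\ell\in[\ell_1,\ell_0]$, and fix $\tau$ and $t$ as in Lemma 3. We have $M\le d$ and $a\le d^{-\epsilon}$. Lemma 1(c), with an integer $p\ge\max(2s,1/\epsilon)$, shows that $\mathrm E\xi^2\le C$ in (S.4) when $x=a$. Let $\lambda_l$ be the singular values in Lemma 3 for the $i$th sequence, and put
$$x_i=\prod_{l\le s}\frac{\lambda_l^2/a^2}{1+a^2\lambda_l^2}.$$
Then $x_i\ge c$, because $\lambda_l\ge ca$ and $a\le1$.

By Lemma 3 and (S.4), the $i$th summand of $\mathrm{sign}(t-\tau)V_{t,\ell}$ has mean at least $ca^{2s}x_i$. By (S.3) and (S.4), its second moment is at most
$$CM^s\prod_{l\le s}\frac{(1+\lambda_l^2)^2}{(1+a^2\lambda_l^2)^2}\le CM^s\prod_{l\le s}\frac{1+\lambda_l^2/a^2}{1+a^2\lambda_l^2}\le CM^sx_i .$$
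The first inequality uses $(1+\lambda^2)^2\le(1+a^2\lambda^2)(1+\lambda^2/a^2)$. Chebyshev's inequality now gives
$$\mathrm P\{\mathrm{sign}(t-\tau)V_{t,\ell}\le0\}\le\frac{CM_\ell^s}{a^{4s}\sum_ix_i}\le C\Big(\frac{M_\ell}{a^4d_*}\Big)^s .$$

At each level there are at most $21/\gamma$ such pairs $(\tau,t)$, and $M_{\ell+1}\le M_\ell/2$. Hence all these signs are correct with probability at least $1-Cc_0^s$. This is at least $1-\alpha/2$ for small $c_0$.

On this event, suppose that $|\tilde\tau-\tau|\le4\cdot2^\ell$ before level $\ell$. The candidates include all grid points within $2\cdot2^\ell$ of $\tau$, and none farther than $10\cdot2^\ell$. Those at or below $\tau-2^{\ell-1}$ have negative statistics. The first one at or above $\tau+2^{\ell-1}$ has a positive statistic. The updated value therefore satisfies $|\tilde\tau-\tau|\le2\cdot2^\ell$, and the induction continues.

If $\ell_1=0$, the last step gives $\tilde\tau=\tau+\frac12$, and the error is zero. Otherwise $M_{\ell_1-1}>c_0a^4d_*$, which implies $2^{\ell_1}\le Cr$. ∎

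### S4. Least favorable priors

**Proposition 1.** *For each $\epsilon>0$ there is $c_1=c_1(m,\epsilon)>0$ with the following property. Let $p\ge1$ and $\mathbf v,\boldsymbol\delta\in\mathbb R^{n-1}$ satisfy*
$$\|\mathbf v\|\le a,\qquad|\delta_k|\le\frac{2a}{k\vee p},\qquad a\le c_1d^{-\epsilon},\qquad a^4d_*\le c_1p .$$
*Then there are random vectors $\boldsymbol\xi_0,\boldsymbol\xi_1$, each with at most $m$ nonzero coordinates, for which the laws*
$$P_0=\mathcal L\{\varsigma(\mathbf v+\boldsymbol\xi_0)+\mathbf e\},\qquad P_1=\mathcal L\{\varsigma(\mathbf v+\boldsymbol\delta+\boldsymbol\xi_1)+\mathbf e\}$$
*satisfy $\mathrm{TV}(P_0^{\otimes d},P_1^{\otimes d})\le1/2$. Here $\varsigma$ is a random sign, $\mathbf e$ is standard Gaussian, and both are independent of each other and of the $\boldsymbol\xi_j$.*

*Proof.* The coordinates of $\boldsymbol\delta$ with $k>dp$ have squared norm at most $8a^2/(dp)$. Setting them to zero changes $P_1^{\otimes d}$ by at most $2a$ in total variation. We may therefore assume that they vanish, provided we prove the bound $1/4$.

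*Step 1: a signed measure that imitates the shift.* Put $L=\lceil1/\epsilon\rceil$. Bernstein's inequality gives $|Q'(0)|\le L\max_{[-1,1]}|Q|$ for polynomials $Q$ of degree at most $L$. By the Hahn–Banach and Riesz theorems, $Q\mapsto Q'(0)$ is represented by a signed measure on $[-1,1]$ of total variation at most $L$. Antisymmetrizing and rescaling gives an odd measure $\nu_R$ on $[-R,R]$ that represents the same functional and has total variation at most $L/R$.

Let
$$R_k=C_1a\{(k\vee p)/p\}^{1/(4L)},\qquad\varrho=\{4(m+1)(2m+1)\}^{-1}.$$
Let $\nu$ be the sum over $k\le dp$ of the measures $\delta_k\nu_{R_k}$, each placed on the $k$th coordinate axis. It has total mass zero and no atom at the origin. The measure $\mu=|\nu|/\varrho$ is symmetric, and its mass satisfies
$$\lambda\le\frac L\varrho\sum_k\frac{|\delta_k|}{R_k}\le\frac{2L(2+4L)}{\varrho\,C_1}.$$
Choose $C_1$ so that $\lambda\le1/2$. Then choose $c_1$ so small that $R_k\le1$ for $k\le dp$.

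*Step 2: the priors.* Let $\chi$ be the unit mass at the origin. Define

$$\pi_\pm=\frac1{(2m)!}\int_0^\infty\big\{(t^2-\lambda)\chi+\mu\pm t\nu\big\}^{*m}e^{-t}\,dt.\tag{S.7}$$

The measure in braces has total mass $t^2$ and is supported on the coordinate axes. Hence $\pi_\pm$ has mass one and is supported on vectors with at most $m$ nonzero coordinates.

To prove positivity, replace the convolution power in (S.7) by the product measure, and take its density with respect to $(\chi+\mu)^{\otimes m}$. At a tuple with exactly $j$ entries at the origin, $(2m)!$ times this density equals
$$\int_0^\infty(t^2-\lambda)^j\prod_{l=1}^{m-j}(1+tg_l)\,e^{-t}\,dt,\qquad|g_l|=\varrho .$$
Expanding the integrand shows that this differs from $(2j)!$ by at most
$$\int_0^\infty(t^2+\lambda)^je^{-(1-m\varrho)t}\,dt-(2j)!\le(2j)!\big\{(1-m\varrho)^{-2m-1}e^{\lambda/2}-1\big\}\le\tfrac34(2j)! .$$
Here we used $\binom ji(2j-2i)!/(2j)!\le2^{-i}/i!$ and $(1-m\varrho)^{-2m-1}\le4/3$. Thus $\pi_\pm$ are probability measures, each with mass at least $1/4$ at the origin. Take $\boldsymbol\xi_0\sim\pi_+$ and $\boldsymbol\xi_1\sim\pi_-$.

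*Step 3: Hermite's identity.* For a complex vector $\mathbf x$, put
$$z=\boldsymbol\delta^T\mathbf x,\qquad V=\int e^{\boldsymbol\xi^T\mathbf x}\,d\nu(\boldsymbol\xi),\qquad W=\int(e^{\boldsymbol\xi^T\mathbf x}-1)\,d\mu(\boldsymbol\xi).$$
The Laplace transform of $\pi_\pm$ is $Q_\pm(W,V)/(2m)!$, where
$$Q_\pm(W,V)=\int_0^\infty(W+t^2\pm tV)^me^{-t}\,dt$$
is a polynomial. For real $z$, substitute $t\mapsto t-z$ in $Q_+(W,z)$. This gives

$$e^zQ_-(W,z)-Q_+(W,z)=z\int_0^1\{W-u(1-u)z^2\}^me^{(1-u)z}\,du,\tag{S.8}$$

and the identity extends to complex $z$ by analyticity.

*Step 4: the divergence.* Let $\Phi$ be the difference between the Laplace transforms of the two mixing distributions. It is the even part of
$$e^{\mathbf v^T\mathbf x}\{e^zQ_-(W,V)-Q_+(W,V)\}/(2m)! .$$
Now let $\mathbf x$ be standard complex Gaussian, and write $\|\cdot\|_b$ for the $L^b$ norm. Let $\varphi$ be the standard real Gaussian density, and let $p_0,p_1$ be the densities of $P_0,P_1$. Then
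$$\int(p_1-p_0)^2/\varphi=\|\Phi\|_2^2,$$
because both sides equal the double integral of $e^{\boldsymbol\theta^T\boldsymbol\theta'}$ against the difference of the mixing distributions. The atom of $\pi_+$ at the origin gives $p_0\ge\frac14e^{-\|\mathbf v\|^2/2}\varphi$. Therefore $\chi^2(P_1\|P_0)\le C\|\Phi\|_2^2$.

Each of $z$, $W$ and $V-z$ is a sum over $k$ of entire functions of $x_k$ that vanish at zero. These summands are independent and, by rotational invariance, centered. Their moduli are at most, respectively,
$$|\delta_kx_k|,\qquad C|\delta_k|R_k|x_k|^2e^{|x_k|},\qquad C|\delta_k|R_k^L|x_k|^{L+1}e^{|x_k|}.$$
For $0\le j\le L$ we have $\sum_k\delta_k^2R_k^{2j}\le Ca^{2j+2}/p$. The Marcinkiewicz–Zygmund inequality thus gives, for each fixed $b\ge2$,
$$\|z\|_b\le\frac{Ca}{\sqrt p},\qquad\|W\|_b\le\frac{Ca^2}{\sqrt p},\qquad\|V-z\|_b\le Ca^{L+1}.$$
The variables $e^{|z|}$ and $e^{|\mathbf v^T\mathbf x|}$ also have bounded moments of every fixed order.

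Since $Q_\pm$ are polynomials, Hölder's inequality shows that replacing $V$ by $z$ changes $\Phi$ by at most $Ca^{L+1}$ in $L^2$. The function $W$ is even and $z$ is odd. By (S.8), the function obtained after this replacement is
$$\frac z{(2m)!}\int_0^1\{W-u(1-u)z^2\}^m\sinh\{(1-u)z+\mathbf v^T\mathbf x\}\,du .$$
By Hölder's inequality again, its $L^2$ norm is at most
$$C\,\frac a{\sqrt p}\Big(\frac{a^2}{\sqrt p}\Big)^ma=C\,\frac{a^{2s}}{p^{s/2}}.$$
Consequently,
$$d\,\chi^2(P_1\|P_0)\le C\big\{(a^4d_*/p)^s+da^{2L+2}\big\}\le Cc_1 .$$
Since $1+\chi^2$ is multiplicative over products, the total variation distance is at most $1/4$ for small $c_1$. ∎

### S5. Proofs of Theorems 1(b) and 2(b), and of Corollary 1

Use the orthonormal vectors with entries $(2/n)^{1/2}\cos\{\pi k(j-\frac12)/n\}$, for $1\le k<n$. Each is a single sinusoid. Thus a vector with at most $m$ nonzero coordinates in this basis is a wave allowed by (C3), with no shared part. We choose the baselines so that every mean vector sums to zero. The remaining constant coordinate then carries no information.

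In units of $\sigma$, the step $\kappa\,\mathrm I(j>\tau)$ has coordinates
$$\theta_k(\tau)=-\frac\kappa\sigma\sqrt{\frac2n}\,\frac{\sin(\pi k\tau/n)}{2\sin\{\pi k/(2n)\}}.$$
Hence $|\theta_k(\tau)|\le a/k$ and $\|\boldsymbol\theta(\tau)\|\le a$. Summing the basis vector over $\tau<j\le\tau+r'$ also gives $|\theta_k(\tau+r')-\theta_k(\tau)|\le2ar'/n$. Set $\tau=\lfloor n/2\rfloor$.

For Theorem 1(b), apply Proposition 1 with $\mathbf v=0$, $\boldsymbol\delta=\boldsymbol\theta(\tau)$, $p=1$ and $\epsilon=1/(4s)$. Its conditions hold when $a^4d_*$ is small. Drawing signs and waves independently for the $d$ sequences gives one prior supported on $K=0$ and another supported on $K=1$. The resulting laws are within total variation distance $1/2$, which proves the claim.

For Theorem 2(b), let $r'=\lfloor c(r\wedge n)\rfloor$ with $c\le1/8$. There is nothing to prove if $r'=0$. Otherwise, apply Proposition 1 with $\epsilon/2$ in place of $\epsilon$, and with
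$$\mathbf v=\boldsymbol\theta(\tau),\qquad\boldsymbol\delta=\boldsymbol\theta(\tau+r')-\boldsymbol\theta(\tau),\qquad p=n/r' .$$
We have $a^4d_*\le cp$, and $a\le c_1d^{-\epsilon/2}$ for large $d$. The two priors satisfy (C2), with change points $\tau$ and $\tau+r'$, respectively. Under one of them, any estimator errs by at least $r'/2$ with probability at least $1/4$.

For Corollary 1, the parameter class grows as $\kappa$ decreases, so it suffices to consider $\kappa=x\sigma(nd_*)^{-1/4}$ with $x$ constant. Then $r=x^{-4}$ and $a^4d_*=x^4n$. Moreover, $a^4\le x^4d_*^{-\epsilon}$, so $a\le d^{-\epsilon/(8s)}$ for large $d$. For large $x$, Theorem 2(a) gives an integer error smaller than one. For small $x$ and large $n$, the bound in Theorem 2(b) is positive. ∎

## References

[1] Bai, J. (2010). Common breaks in means and variances for panel data. *J. Econometrics*, 157, 78–92.

[2] Bianco, N. and Cappello, L. (2026). Computationally efficient segmentation for non-stationary time series with oscillatory patterns. arXiv:2601.22999.

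[3] Bleakley, K. and Vert, J. P. (2011). The group fused Lasso for multiple change-point detection. Technical report.

[4] Deshpande, A., Rademacher, L., Vempala, S. and Wang, G. (2006). Matrix approximation and projective clustering via volume sampling. *Theory of Computing*, 2, 225–247.

[5] Diskin, S. J. et al. (2008). Adjustment of genomic waves in signal intensities from whole-genome SNP genotyping platforms. *Nucleic Acids Res.*, 36, e126.

[6] Enikeeva, F. and Harchaoui, Z. (2019). High-dimensional change-point detection under sparse alternatives. *Ann. Statist.*, 47, 2051–2079.

[7] Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.*, 46, 2844–2870.

[8] Hermite, C. (1873). Sur la fonction exponentielle. *C. R. Acad. Sci. Paris*, 77.

[9] Jia, S., Zhang, C. and Tang, Y. (to appear). Change-point detection with local trend adjustment. *Statistica Sinica*, doi:10.5705/ss.202024.0355.

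[10] Juditsky, A. and Nemirovski, A. (2015). On detecting harmonic oscillations. *Bernoulli*, 21, 1134–1165.

[11] Kotekal, S. and Gao, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.

[12] Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 113, 221–253.

[13] Liu, H., Gao, C. and Samworth, R. J. (2021). Minimax rates in sparse, high-dimensional change point detection. *Ann. Statist.*, 49, 1081–1112.

[14] Marioni, J. C. et al. (2007). Breaking the waves: improved detection of copy number variation from microarray-based comparative genomic hybridization. *Genome Biol.*, 8, R228.

[15] Nemirovski, A. (2000). Topics in non-parametric statistics. *Lecture Notes in Math.*, 1738. Springer.

[16] Ostrovskii, D. M. (2024). Near-optimal and tractable estimation under shift-invariance. arXiv:2411.03383.

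[17] Pein, F. and Shah, R. D. (2021). Change-point regression with a smooth additive disturbance. arXiv:2112.03878.

[18] Stengle, G. and Yukich, J. E. (1989). Some new Vapnik–Chervonenkis classes. *Ann. Statist.*, 17, 1441–1446.

[19] Tropp, J. A. (2018). Second-order matrix concentration inequalities. *Appl. Comput. Harmon. Anal.*, 44, 700–736.

[20] van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

[21] Wu, H.-T. and Zhou, Z. (2020). Frequency detection and change point estimation for time series of complex oscillation. arXiv:2005.01899.

[22] Zamarashkin, N. L. and Osinsky, A. I. (2018). On the existence of a nearly optimal skeleton approximation of a matrix in the Frobenius norm. *Dokl. Math.*, 97, 164–166.

[23] Zhang, N. R., Siegmund, D. O., Ji, H. and Li, J. Z. (2010). Detecting simultaneous change-points in multiple sequences. *Biometrika*, 97, 631–645.

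[24] Prony, G. R. de (1795). Essai expérimental et analytique. *J. École Polytechnique*, 1, 24–76.

[25] Sharp sparsity transitions for dating common mean breaks in panels. Preprint, arXiv:2612.49789.
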